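# Large Stepsize Federated Learning Beyond Logistic Regression: Polylogarithmic Transients and the Price of Heterogeneous Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Federated Averaging (`FedAvg`) with large constant stepsizes on separable classification problems, where device $i$ takes $T_i$ local steps per round. We prove that the unstable phase ends within $\mathcal O(T_{\rm avg}/T_{\min}+\log^p(\bar\eta T_{\max}))$ rounds. Here $\bar\eta$ is the product of the local and global stepsizes, and $p\le 2/\gamma^2$ for margin $\gamma$. The result covers multinomial logistic regression and a class of nonconvex models, including two-layer networks of any width with smooth leaky activations and a fixed output layer. Consequently, `FedAvg` reaches loss $\epsilon$ in $\mathrm{polylog}(1/\epsilon)$ rounds. For constant stepsizes, such a rate was known only for centralized gradient descent on linear models. We also show that the term $T_{\rm avg}/T_{\min}$ is necessary. Finally, we find the exact asymptotic loss for multinomial logistic regression. It is governed by a harmonic mean of the $T_i$ over the support vectors, so the effect of device heterogeneity does not vanish in general.

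## I. Introduction

Federated learning trains a shared model by alternating between local computation on devices and aggregation at a server [1], [2]. Devices run at different speeds and therefore complete different numbers of local steps. Classical analyses control the resulting drift with small stepsizes or with correction terms [3], [4].

For separable classification, small stepsizes are unnecessary and slow. Wu et al. [5] showed that gradient descent (GD) on logistic regression with stepsize $\eta$ leaves its unstable phase within $\mathcal O(\eta)$ steps. Tuning $\eta$ then gives loss $\epsilon$ in $\tilde{\mathcal O}(\epsilon^{-1/2})$ steps. After the planar case was settled in [6], Wen et al. [7] and Gong and Li [8] proved that the unstable phase is only polylogarithmic in $\eta$. Musat and Boumal [9] showed that its length stays bounded on a fixed multiclass dataset once $\eta$ exceeds a data-dependent threshold. The results of [6]–[9] concern centralized GD on a linear model, and [7] asks what happens beyond logistic regression.

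Outside that setting, the bounds that we know for constant stepsizes are polynomial. Cai et al. [10] obtained $\tilde{\mathcal O}(\epsilon^{-1/2})$ steps for two-layer networks. Crawshaw et al. [11] obtained $\tilde{\mathcal O}(\epsilon^{-1/2})$ rounds for `FedAvg` on logistic regression with equal step counts. Faster rates are available with adaptive or growing stepsizes [13], [14].

Our starting point is the work of Wong, Wai and Yau [12] on unequal step counts. They bound the time-averaged loss for all stepsizes. They also prove a last-iterate rate $\mathcal O(1/(rT_{\rm avg}))$, provided that every $T_i$ is within a relative error $\gamma/(20\sqrt K)$ of the average, where $K$ is the number of classes. This leaves the following question:

> *How long does large stepsize `FedAvg` remain unstable, for linear and nonlinear models, and what is the true cost of heterogeneous devices?*

Our contributions are as follows.

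- We bound the unstable phase by a polylogarithm of the stepsizes and step counts, plus a term linear in $T_{\rm avg}/T_{\min}$. No restriction is placed on the $T_i$, and convexity is not required. For neural networks, the resulting $\mathrm{polylog}(1/\epsilon)$ complexity is, to our knowledge, new even for centralized GD.
- We show that the linear term is unavoidable for large global stepsizes. It is absent under plain averaging.
- For multinomial logistic regression, we determine the asymptotic loss, including its constant, for all stepsizes and all $T_i$. We also show that the loss is eventually monotone without the heterogeneity condition of [12].

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $[n]=\{1,\dots,n\}$, and $z_+=\max\{z,0\}$. A *scale* is a number $\sigma=2^l$ with $l\in\mathbb Z$.

## II. Problem Setup and FedAvg Algorithm

The samples $j\in[n]$ are partitioned arbitrarily into sets $\mathcal D_1,\dots,\mathcal D_m$ of sizes $n_i\ge1$, one for each device. A model with parameter $w\in\mathbb R^D$ assigns a margin $\mu_j(w)$ to sample $j$. We minimize

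$$\mathcal L(w)=\frac1n\sum_{j=1}^n\ell(\mu_j(w)),\qquad \ell(z)=\log(1+e^{-z}),$$

and we write $\psi(z)=-\ell'(z)=1/(1+e^z)$. This formulation includes the $K$-class cross-entropy loss for scores $f_1,\dots,f_K$: take $\mu_j=f_{y_j}-\log\sum_{k\ne y_j}e^{f_k}$, evaluated at the input $x_j$.

> **Algorithm 1 (`FedAvg`).** Given $w^{(0)}$, stepsizes $\eta_l,\eta_g>0$ and step counts $T_i\ge1$, repeat for $r=0,1,\dots$
>
> 1. Each device $i$ sets $w_{i,0}=w^{(r)}$. For $t=0,\dots,T_i-1$, it computes
> $$w_{i,t+1}=w_{i,t}+\eta_l\sum_{j\in\mathcal D_i}\pi_{j,t}\,\psi(\mu_j(w_{i,t}))\nabla\mu_j(w_{i,t}).$$
> 2. The server sets $w^{(r+1)}=w^{(r)}+\eta_g\sum_i\frac{n_i}{n}(w_{i,T_i}-w^{(r)})$.

The choice $\pi_{j,t}=1/n_i$ gives the algorithm of [12]. We allow any nonnegative weights, possibly different in each round, with $\sum_{j\in\mathcal D_i}\pi_{j,t}=1$ and $\sum_t\pi_{j,t}=T_i/n_i$. Our results therefore also hold for every run of local minibatch SGD with complete epochs and equal batch sizes.

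We use the following assumptions.

**Assumption 1 (Regularity).** For every $j$, $\|\nabla\mu_j\|\le1$ and $\nabla\mu_j$ is $\beta$-Lipschitz.

**Assumption 2 (Separability).** There are $\gamma\in(0,1]$ and a unit vector $w_\star$ such that $\langle\nabla\mu_j(w),w_\star\rangle\ge\gamma$ for all $j$ and $w$.

**Assumption 3 (Few Irregular Scales).** For every $\delta\in(0,1)$ there is an integer $b(\delta)$ with the following property. For each $j$ and each $v\in\mathbb R^D$, all but at most $b(\delta)$ scales $\sigma$ satisfy

$$|\mu_j(w)-\mu_j(v)-\langle\nabla\mu_j(w),w-v\rangle|\le\delta\sigma\quad\text{whenever }\|w-v\|\le\sigma.\tag{1}$$

A gradient bound other than $1$ can be removed by rescaling $w$, which multiplies $\eta_l$ by a constant. Some form of separability is needed, since GD can cycle on non-separable data [15].

In (1), the gradient is evaluated at the moving point $w$. The condition says that $\mu_j-\mu_j(v)$ is nearly positively homogeneous around $v$ at most scales. It is a uniform version of semismoothness, cf. [16]. Section IV shows that Assumptions 1 and 2 alone do not prevent divergence.

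**Proposition 4.**

(a) *Multinomial logistic regression.* Let $\|x_j\|\le1/\sqrt2$ and $z_{jk}=(e_{y_j}-e_k)x_j^\top$ for $k\ne y_j$, so that $\mu_j(w)=-\log\sum_{k\ne y_j}e^{-\langle z_{jk},w\rangle}$. Suppose that a unit $w_\star$ satisfies $\langle z_{jk},w_\star\rangle\ge\gamma$ for all $j,k$. Then Assumptions 1 and 2 hold with $\beta=1$, and every $\mu_j$ is concave.

(b) *Two-layer networks.* Let $\|x_j\|\le1$ and $y_j\in\{\pm1\}$. For a width $M$, fixed signs $o_k$ and $0<\zeta\le\sqrt M$, let

$$\mu_j(w)=\frac{y_j}{\zeta\sqrt M}\sum_{k=1}^Mo_k\,\phi(\zeta\langle w_k,x_j\rangle).$$

Suppose that $|\phi'|\le1$ and that $\phi'$ is $\beta$-Lipschitz with total variation $V<\infty$. Then Assumptions 1 and 3 hold with $b(\delta)=\lceil8V^2/\delta^2\rceil$. If also $\phi'\ge\alpha>0$ and the data are linearly separable with margin $\gamma_0$, then Assumption 2 holds with $\gamma=\alpha\gamma_0$.

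(c) *Tame models.* Assumption 3 follows from Assumption 1 whenever the $\mu_j$ are definable in an o-minimal expansion of the real field.

In (b), $\zeta=1$ is the neural tangent scaling, and $\zeta=\sqrt M$ is equivalent to the mean-field scaling of [10]. Part (c) covers models built from arithmetic operations, $\exp$, $\log$ and case distinctions [17], [18]. For example, take multiclass scores $Ux+g(\vartheta;x)$, where $g$ is any such model with a bounded and Lipschitz Jacobian in $\vartheta$. On linearly separable data, all three assumptions hold after rescaling, with $w_\star=(U_\star,0)$.

## III. Large Stepsize Convergence Analysis

We state the main results first and then prove them. Let $\bar\eta=\eta_g\eta_l$, $T_{\rm avg}=\sum_in_iT_i/n$, $T_{\min}=\min_iT_i$ and $T_{\max}=\max_iT_i$. Define

$$H=\Big(1-\frac1{\eta_g}\Big)_+\frac{T_{\rm avg}}{T_{\min}},\qquad \Lambda=\log(e+\bar\eta T_{\max})+\max_j\ell(\mu_j(w^{(0)})),$$

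$$p=\min\{D,\lfloor2/\gamma^2\rfloor\},\qquad \lambda=n\max\Big\{1,\frac1{\eta_g},\frac1{\bar\eta T_{\min}}\Big\},\qquad\theta=\frac{\gamma^2}{24\lambda(2+\beta)}.$$

In the *large stepsize regime*, where $\eta_g\ge1$ and $\bar\eta T_{\min}\ge1$, we simply have $\lambda=n$.

**Theorem 5.** Let Assumptions 1 and 2 hold. Suppose that Assumption 3 holds or that every $\mu_j$ is concave. For all $\eta_g,\eta_l>0$, all $T_i\ge1$ and every $w^{(0)}$, there is a round

$$\tau\le C\,(H+\Lambda^p)\tag{2}$$

such that, for every $r\ge\tau$, all margins at $w^{(r)}$ are positive and

$$\mathcal L(w^{(r)})\le\frac{1}{\bar\eta T_{\min}\,\big(1+\gamma^2(r-\tau)/8\big)}.\tag{3}$$

The constant $C$ depends only on $n,\lambda,\gamma,\beta$ and $b(\cdot)$. In the concave case, $\tau\le16nH/\gamma^2+(\theta^{-c}\Lambda)^p$ for an absolute constant $c$.

In the large stepsize regime, $C$ does not depend on the stepsizes or the step counts. For the networks of Proposition 4(b), it is also independent of the width and the input dimension.

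The exponent $p$ cannot be replaced by an absolute constant. For GD on binary logistic regression with $n\ge D\ge2$ and small $\gamma$, the worst-case unstable phase has length of order $\log^{D-2}\bar\eta$ [7].

Substituting a target accuracy into (3) gives the round complexity.

**Corollary 6.** In the setting of Theorem 5, let $\epsilon\in(0,1]$, $\eta_g\ge1$ and $\bar\eta T_{\min}=1/\epsilon$. For a fixed problem and initialization, the loss is at most $\epsilon$ in every round after the first

$$\mathcal O\Big(H+\log^p\Big(e+\frac{T_{\max}}{\epsilon T_{\min}}\Big)\Big)\ \text{rounds}.$$

This improves the $\tilde{\mathcal O}(\epsilon^{-1/2})$ dependence in [10], [11]. The speedup can come from $\eta_g$, from $\eta_l$, or from more local steps. Under plain averaging, $\eta_g=1$, we have $H=0$, so heterogeneity costs only logarithmic factors. For large $\eta_g$, the linear cost does occur.

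**Theorem 7.** There is a separable binary logistic regression problem in $\mathbb R^3$, with four devices holding one sample each, that has the following property. Let the step counts be $(T,T,T,T')$ with $T>8T'$. For every $\eta_l>0$ and $\eta_g\ge16T$, `FedAvg` started at $0$ misclassifies a sample in every round $r$ with $2\le r<T/(4T')$.

For $\eta_l=T'=1$ and $\eta_g=16T$, the right side of (2) is $\mathcal O(T)$. So (2) is tight up to a constant on this family.

Our last result identifies the exact rate for the model of Proposition 4(a). Index the pairs $(j,k)$ by $a$, and let $T_a$ be the step count of the device holding sample $j$. Binary logistic regression is the case of one vector $z_a$ per sample.

Let $g_\star$ be the point of minimum norm in the convex hull of the $z_a$. Then $\gamma_\star=\|g_\star\|$ is the maximum margin, and $g_\star/\gamma_\star$ is the maximum margin classifier. The probability vectors $q$ with $\sum_aq_az_a=g_\star$ are the normalized dual solutions of the hard-margin SVM. They put weight only on support vectors. Let $q^\star$ be the one that minimizes the strictly convex function $F(q)=\sum_aq_a\log(q_a/T_a)$, and define

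$$\frac1{T_{\rm eff}}=\sum_a\frac{q^\star_a}{T_a}.$$

**Theorem 8.** For separable multinomial logistic regression, all $\eta_g,\eta_l>0$, all $T_i\ge1$ and every $w^{(0)}$,

$$\mathcal L(w^{(r)})=\frac{1+o(1)}{\bar\eta\,\gamma_\star^2\,T_{\rm eff}\,r}\qquad\text{and}\qquad\frac{w^{(r)}}{\|w^{(r)}\|}\to\frac{g_\star}{\gamma_\star}\qquad(r\to\infty).$$

Moreover, the loss of every sample is eventually strictly decreasing.

For equal step counts, this proves the limit observed numerically in [11]. Convergence to the maximum margin direction is classical for GD with small stepsizes [19], [20], and was studied for local GD in [21].

### A. Proof of Theorem 5

In round $r$, for $j\in\mathcal D_i$ and $t<T_i$, put $a_{j,t}=\bar\eta\frac{n_i}n\pi_{j,t}\psi(\mu_j(w_{i,t}))$. Define

$$d_r=w^{(r+1)}-w^{(r)}=\sum_{j,t}a_{j,t}\nabla\mu_j(w_{i,t}),\qquad s_r=\sum_{j,t}a_{j,t},\qquad P_r=\sum_{u<r}s_u.$$

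We call $s_r$ the *mass* of the round. For $j\in\mathcal D_i$, let $c_j=\bar\eta T_i/n\ge1/\lambda$. Set

$$h_j(w)=\mu_j(w)-\log c_j,\qquad\Phi(w)=\sum_jc_j\,\ell(\mu_j(w)).$$

A round is *saturated* if $s_r\ge\bar\eta T_{\min}/(2n)$. The following lemma summarizes what we need about the local steps during the unstable phase. Lemmas 9–11 are proved in the appendix.

**Lemma 9.** In every round $r$:

1. $\|d_r\|\le s_r\le\bar\eta T_{\rm avg}$, $\langle d_r,w_\star\rangle\ge\gamma s_r$, and $\|w_{i,t}-w^{(r)}\|\le\lambda s_r$ for all $i,t$.
2. $\sum_{j,t}a_{j,t}\,h_j(w_{i,t})_+\le n$.
3. If the round is unsaturated, then $h_j(w^{(r)})\ge-2\lambda s_r$ for all $j$.

Let $\tau$ be the first round with $s_\tau\le\theta$.

**Lemma 10.** We have $\Phi(w^{(\tau)})\le3\theta$. For every $r\ge\tau$, all margins at $w^{(r)}$ are positive, and $\Phi_r=\Phi(w^{(r)})$ satisfies

$$\Phi_{r+1}\le\Phi_r-\frac{\gamma^2}8\Phi_r^2,\qquad\|d_r+\nabla\Phi(w^{(r)})\|\le2\lambda(2+\beta)\Phi_r^2.$$

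It follows that $1/\Phi_r\ge1+\gamma^2(r-\tau)/8$. Since $\bar\eta T_{\min}\mathcal L\le\Phi$, this proves (3). It remains to bound $\tau$.

**Step 1: Regular scales.** Set

$$\delta=\frac{\gamma^2}{64\lambda},\qquad A=\Big\lceil\frac{64(9\lambda+n/\theta^2)}{\gamma^2}\Big\rceil.$$

In the nonconcave case, call a scale $\sigma$ *exceptional at $v$* if, for some $j$, either (1) fails or $h_j(v)\in(\sigma/A,2\sigma]$. Each point has at most

$$b_*=n\big(b(\delta)+\lceil\log_2(2A)\rceil\big)$$

exceptional scales. In the concave case, declare no scale exceptional and put $b_*=0$. A scale that is not exceptional is *regular*.

Let $\sigma$ be regular at $v$ and let $\|w-v\|\le\sigma$. By (1) or by concavity,

$$\langle\nabla\mu_j(w),w-v\rangle\le h_j(w)-h_j(v)+\delta\sigma.\tag{4}$$

In the nonconcave case there is also a lower bound. Either $h_j(v)\le\sigma/A$, or $h_j(v)>2\sigma$ and hence $h_j(w)\ge h_j(v)/2$. In both situations $h_j(v)\le\sigma/A+2h_j(w)_+$. Therefore (1) gives

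$$\langle\nabla\mu_j(w),w-v\rangle\ge-|h_j(w)|-(\delta+1/A)\sigma.\tag{5}$$

**Step 2: Saturated rounds.** A perceptron argument [22] based on (4) bounds the total mass.

**Lemma 11.** The round $\tau$ is finite, and $P_\tau\le X:=2^{b_*+3}E/\gamma^2$, where

$$E=\eta_l+(1-1/\eta_g)_+\,\bar\eta T_{\rm avg}+4n/\theta+2\Lambda.$$

Hence the number of saturated rounds before $\tau$ is at most

$$\frac{2nX}{\bar\eta T_{\min}}\le\frac{2^{b_*+4}}{\gamma^2}\Big(nH+\lambda\big(1+4n/\theta+2\Lambda\big)\Big).\tag{6}$$

**Step 3: Windows and their depth.** A *window* is a set of consecutive rounds before $\tau$. Its mass is the sum of their masses. A window $I$ *has depth $k$* if there are vectors $\Delta_1,\dots,\Delta_k$ such that

$$\|\Delta_a\|\le1,\qquad\langle\Delta_a,w_\star\rangle\ge\gamma,\qquad\langle\Delta_a,\Delta_{a'}\rangle\le\gamma^2/2\quad(a\ne a'),\tag{7}$$

and $\langle d_u,\Delta_a\rangle\le\gamma^2s_u/2$ for all $u\in I$ and all $a$. Every subwindow inherits this depth.

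As observed in [8], any family satisfying (7) has $k\le p$. First,

$$\gamma^2k^2\le\Big\|\sum_a\Delta_a\Big\|^2\le k+k^2\gamma^2/2,$$

so $k\le2/\gamma^2$. Second, the family is linearly independent. A dependence would have coefficients of both signs. It would thus express one vector $y$ as a nonnegative combination of each of two disjoint subfamilies, with coefficient sums $S,S'>0$. Then $\gamma^2SS'\le\|y\|^2\le\gamma^2SS'/2$, which is impossible.

For any $u\in I$, the vector $d_u/s_u$ can be added to the family. Therefore **a window of depth $p$ is empty**. The next lemma shows that one round at a regular scale increases the depth of small windows far from it, on both sides.

**Lemma 12.** Let $I$ be a window of depth $k$ and mass at most $\sigma/2$. Let $r\in I$ be unsaturated, with $s_r\le\sigma/A$ and $\sigma$ regular at $w^{(r)}$. Let $J\subseteq I$ be a window of mass at most $2\sigma/A$ whose first round $u_0$ is unsaturated and satisfies $|P_{u_0}-P_r|\ge\sigma/16$. In the concave case, assume also that $u_0>r$. Then $J$ has depth $k+1$.

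*Proof.* Put

$$\Delta=\frac{w^{(u_0)}-w^{(r)}}{P_{u_0}-P_r}.$$

This is a convex combination of vectors $d_u/s_u$ with $u\in I$. Adding it to the family of $I$ therefore preserves (7). We must show that $\langle d_u,\Delta\rangle\le\gamma^2s_u/2$ for $u\in J$.

Let $w$ be a local iterate of a round $u\in J$. Lemma 9(1) gives $\|w-w^{(u_0)}\|\le2\lambda\sigma/A$, and so $\|w-w^{(r)}\|\le\sigma$. Lemma 9(3), applied to $r$ and to $u_0$, gives

$$h_j(w^{(r)})\ge-2\lambda\sigma/A,\qquad h_j(w)\ge-6\lambda\sigma/A.$$

Take $v=w^{(r)}$. Apply (4) if $u_0>r$ and (5) if $u_0<r$. Replacing $w-v$ by $w^{(u_0)}-v$ costs at most $2\lambda\sigma/A$. In either case we obtain

$$|P_{u_0}-P_r|\,\langle\nabla\mu_j(w),\Delta\rangle\le h_j(w)_++(\delta+9\lambda/A)\sigma.$$

Multiply by the coefficients $a_{j,t}$ of round $u$ and sum. By Lemma 9(2), the first term on the right contributes at most $n$. Since $s_u,s_r>\theta$, we have $n\le ns_us_r/\theta^2\le n\sigma s_u/(A\theta^2)$. Thus

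$$\langle d_u,\Delta\rangle\le16\Big(\delta+\frac{9\lambda+n/\theta^2}{A}\Big)s_u\le\frac{\gamma^2}2s_u.\qquad\blacksquare$$

**Step 4: Unsaturated rounds.** Let $\sigma_0$ be the scale in $(\theta,2\theta]$, and let $\sigma=2^l\sigma_0$ with $l\ge0$. Define $N(k,\nu,l)$ as the largest size of a set $\mathcal U$ of unsaturated rounds such that:

- $\mathcal U$ lies in a window $I$ of depth $k$ and mass at most $\sigma/2$;
- for each $r\in\mathcal U$, at most $\nu$ scales not exceeding $\sigma$ are exceptional at $w^{(r)}$.

We have $N=0$ when $k=p$. We also have $N=0$ when $l=0$, because every round before $\tau$ has mass above $\theta$.

Now let $k<p$ and $l\ge1$. Call a round *short* if its mass is at most $\sigma/A$. At most $A/2$ rounds of $I$ are not short. If $\mathcal U$ has no short round, then (9) below holds trivially. Otherwise there are two cases.

*Case 1: $\sigma$ is exceptional at every short round of $\mathcal U$.* Then $\nu\ge1$, and each of these rounds has at most $\nu-1$ exceptional scales below $\sigma$. Split $I$ into two windows of mass at most $\sigma/4$ and at most one round between them. This gives

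$$|\mathcal U|\le2N(k,\nu-1,l-1)+A.\tag{8}$$

*Case 2: $\sigma$ is regular at some short round of $\mathcal U$.* Let $r$ be the first such round. The rounds $u\in I$ with $[P_u,P_{u+1}]\subseteq[P_r-\sigma/8,P_r+\sigma/8]$ form a window of mass at most $\sigma/4$. Call the short rounds of $\mathcal U$ outside this window *far*. They satisfy $|P_u-P_r|\ge\sigma/8-\sigma/A\ge\sigma/16$. In the concave case they all come after $r$.

Cover the far rounds greedily. Start a window at the first uncovered far round $u_0$, and end it at the last far round $u$ with $P_u<P_{u_0}+\sigma/A$. This produces at most $A$ windows, each of mass at most $2\sigma/A\le\sigma/4$. Each has depth $k+1$ by Lemma 12. Hence

$$|\mathcal U|\le N(k,\nu,l-1)+A\,N(k+1,\nu,l-1)+A.\tag{9}$$

From (8) and (9), induction on $l$ gives

$$N(k,\nu,l)+A\le A\,2^\nu(1+Al)^{p-k}.$$

For (9), the induction step uses $x^{q}+Ax^{q-1}\le(x+A)^q$ with $x=1+A(l-1)$ and $q=p-k$.

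Apply this bound to all unsaturated rounds before $\tau$, with $k=0$, $\nu=b_*$ and $l=\lceil\log_2(2X/\theta)\rceil$. We have $n,\lambda,\gamma^{-2}\le1/\theta$ and $\eta_l\le\lambda\bar\eta$. Therefore $A=\mathcal O(\theta^{-4})$ and $l=\mathcal O(b_*+\Lambda+\log(1/\theta))$, with absolute constants. Adding (6) yields

$$\tau\le2^{b_*}\Big(\frac{16nH}{\gamma^2}+\big(\theta^{-c}(\Lambda+b_*)\big)^p\Big)$$

for an absolute constant $c$. This proves Theorem 5. $\blacksquare$

**Remark 13.** Recursion over nested intervals appears in [7], [8], and the reference directions (7) are those of Gong and Li [8]. Their argument compares each step with the start of its interval, using linearity of the margins. Our proof adds two ideas. Lemma 9 measures local drift and margin violations against the mass of the round, which removes any direct dependence on $\eta_lT_i$. Steps 1 and 4 replace linearity by a comparison round chosen anew at each scale. When no such round exists, every short round uses up one of its boundedly many exceptional scales.

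**Remark 14.** The bound (2) and the conclusion $\mathcal L(w^{(\tau)})\le1/(\bar\eta T_{\min})$ at the single round $\tau$ hold in two further settings.

- Their proofs do not use the Lipschitz continuity of $\nabla\mu_j$. They therefore apply to leaky ReLU networks, with $\beta=0$ in $\theta$ and any $\phi'(0)\in[\alpha,1]$. Appendix D verifies Assumption 3 in this case too.
- Their proofs use Assumption 2 only within distance $\lambda X$ of $w^{(0)}$. In Proposition 4(b) with $\zeta=1$, each $\nabla\mu_j$ is $(\beta/\sqrt M)$-Lipschitz. It thus suffices that the initial gradients $\nabla\mu_j(w^{(0)})$ have margin $2\gamma$ and that $M\ge(\beta\lambda X/\gamma)^2$. The data need not be linearly separable.

### B. Proof of Theorem 7

Choose unit vectors $u,v,z\in\mathbb R^3$ with

$$\langle u,v\rangle=-\tfrac34,\qquad\langle v,z\rangle=-\tfrac12,\qquad\langle u,z\rangle=0.$$

This Gram matrix is positive definite, with determinant $3/16$. So such vectors exist, are linearly independent, and are therefore separable. Give the four devices the signed samples $u,u,v,z$. Each device always moves by a nonnegative multiple of its own sample.

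In round $0$, the first three devices move by the same distance $\xi\ge\eta_l/2$. Hence

$$\langle v,w^{(1)}\rangle\le\frac{\eta_g}4\Big(1-\frac32\Big)\xi\le-\eta_lT.$$

A local step changes this margin by at most $\eta_l$. So the margin on device 3 stays nonpositive throughout round $1$, and that device moves by at least $\eta_lT/2$. Device 4 moves by at most $\eta_lT'$ in each round. For $r\ge2$ it follows that

$$\langle z,w^{(r)}\rangle\le\frac{\bar\eta}4\Big(rT'-\frac T4\Big),$$

which is negative when $r<T/(4T')$. $\blacksquare$

### C. Proof of Theorem 8

We follow the dual viewpoint of [20]. Constants in $\mathcal O(\cdot)$ may now depend on everything except $r$. Define

$$Z(w)=\sum_jc_je^{-\mu_j(w)}=\frac{\bar\eta}n\sum_aT_ae^{-\langle z_a,w\rangle},\qquad Z_r=Z(w^{(r)}).$$

Let $q_r$ be the probability vector with $q_{r,a}\propto T_ae^{-\langle z_a,w^{(r)}\rangle}$. Let $g_r=\sum_aq_{r,a}z_a=-\nabla\log Z(w^{(r)})$.

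For $r\ge\tau$ the margins are positive, so $\Phi_r\le Z_r\le2\Phi_r=\mathcal O(1/r)$. Since $0\le e^{-z}-\psi(z)\le e^{-2z}$, we have $\|\nabla Z-\nabla\Phi\|\le\lambda Z^2$. Lemma 10 then gives

$$d_r=Z_rg_r+\mathcal O(Z_r^2).\tag{10}$$

The Hessian of $\log Z$ lies between $0$ and the identity. Thus $g_{r+1}=g_r-B_rd_r$ for a symmetric matrix $B_r$ in the same range. By (10),

$$\|g_{r+1}\|^2\le\|g_r\|^2+\mathcal O(Z_r^2),\qquad\log\frac{Z_r}{Z_{r+1}}=Z_r\|g_r\|^2+\mathcal O(Z_r^2).$$

Because $\sum_rZ_r^2<\infty$, the first relation shows that $\|g_r\|$ converges to some $\kappa\ge\gamma_\star$. The second gives $1/Z_{r+1}-1/Z_r\to\kappa^2$, and so $rZ_r\to\kappa^{-2}$. Summing (10) yields $\|w^{(r)}\|\le(1/\kappa+o(1))\log r$.

On the other hand, $\min_a\langle z_a,w\rangle\le\langle g_\star,w\rangle\le\gamma_\star\|w\|$. Hence $\log(1/Z_r)\le\gamma_\star\|w^{(r)}\|+\mathcal O(1)$. Dividing by $\log r$ gives $\kappa\le\gamma_\star$, so $\kappa=\gamma_\star$.

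The minimality of $g_\star$ implies $\langle z_a,g_\star\rangle\ge\gamma_\star^2$ for every $a$. Therefore

$$\|g_r-g_\star\|^2\le\|g_r\|^2-\gamma_\star^2\to0,$$

and $d_r/Z_r\to g_\star$. Since $\sum_rZ_r=\infty$, the direction of $w^{(r)}$ converges to $g_\star/\gamma_\star$. Also $\langle z_a,d_r\rangle>0$ for all $a$ and all large $r$, so every sample loss is eventually strictly decreasing.

We next show that $q_r\to q^\star$. The quantity $\log(q_{r,a}/T_a)$ is an affine function of $z_a$. So every probability vector $q$ with $\sum_aq_az_a=g_r$ satisfies

$$F(q)-F(q_r)=\sum_aq_a\log(q_a/q_{r,a})\ge0.$$

Let $q_r\to\bar q$ along a subsequence. Then $\sum_a\bar q_az_a=g_\star$. For large $r$ in this subsequence, $q_r+(q^\star-\bar q)/2$ is a probability vector with mean $g_r$. Passing to the limit gives $F(\bar q)\le F((\bar q+q^\star)/2)$. Since $F(q^\star)\le F(\bar q)$, strict convexity forces $\bar q=q^\star$.

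Finally, all margins tend to infinity, so

$$\mathcal L(w^{(r)})\sim\frac1n\sum_ae^{-\langle z_a,w^{(r)}\rangle}=\frac{Z_r}{\bar\eta}\sum_a\frac{q_{r,a}}{T_a}\sim\frac1{\bar\eta\gamma_\star^2T_{\rm eff}\,r}.\qquad\blacksquare$$

## IV. Examples

### A. Effect of Support Vector Placement

If the devices hold one sample each and the signed samples are orthonormal, then $q^\star$ is uniform. In this case $T_{\rm eff}$ is the ordinary harmonic mean of the $T_i$.

If all support vectors lie on device $i$, then $T_{\rm eff}=T_i$, however fast the other devices are. So $T_{\min}$ in (3) cannot be replaced by $T_{\rm avg}$.

Theorem 8 also accounts for an experiment in the appendix of [12]. There, all hard samples are placed on one device, which takes $13$, $57$ or $101$ local steps while $T_{\rm avg}=57$ is held fixed. Provided that the hard samples include all support vectors, the asymptotic losses are in the ratio $\frac1{13}:\frac1{57}:\frac1{101}$. This agrees with the ordering reported there.

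### B. Divergence without Assumption 3

Take $n=m=T_1=\eta_g=1$ and $\eta_l\ge4$. Starting from the origin, define

$$(x_{r+1},y_{r+1})=(x_r,y_r)+\eta_l\,\psi\Big(\frac{x_r-y_r}4\Big)\Big(\frac14,\frac12\Big).$$

Then $x_r-y_r$ decreases to $-\infty$, and $y_{r+1}-y_r\ge1$. Fix a smooth function $\omega$ supported in $[-\frac12,\frac12]$ with $\omega(0)=0$, $\omega'(0)=\frac34$ and $-\frac14\le\omega'\le\frac34$. Let

$$\mu(x,y)=\frac{x-y}4+\sum_r\omega(y-y_r).$$

Assumptions 1 and 2 hold with $\gamma=\frac14$ and an absolute constant $\beta$. Moreover, $\mu(x_r,y_r)=(x_r-y_r)/4$ and $\nabla\mu(x_r,y_r)=(\frac14,\frac12)$. The sequence above is therefore the GD trajectory, and its loss tends to infinity.

## V. Conclusion

We showed that the unstable phase of `FedAvg` is polylogarithmic in the stepsizes and step counts, up to an additive term in $T_{\rm avg}/T_{\min}$ that cannot be avoided. This holds for linear models and for a class of nonconvex ones. For linear models, the long-run rate is set by the devices that hold the support vectors.

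In the nonconcave case, our constant is exponential in a polynomial of $n$ and $1/\gamma$, and we do not know whether this is necessary. Models with unbounded gradients and problems with non-separable data remain outside the analysis.

## Appendix A. Proof of Lemma 9

Note that $\sum_t\bar\eta\frac{n_i}n\pi_{j,t}=c_j$ and $\sum_jc_j=\bar\eta T_{\rm avg}$.

(1) The first claims follow from Assumptions 1 and 2 and from $\psi\le1$. The path of device $i$ has length at most $\frac n{\eta_gn_i}\sum_{j\in\mathcal D_i}\sum_ta_{j,t}\le\lambda s_r$.

(2) We have $\psi(\mu_j)(h_j)_+\le e^{-h_j}(h_j)_+/c_j\le1/c_j$. So each sample contributes at most $1$.

(3) Fix $j\in\mathcal D_i$. Since $\sum_ta_{j,t}\le s_r$, some $t$ satisfies $c_j\psi(\mu_j(w_{i,t}))\le s_r<c_j/2$. The margin at $w_{i,t}$ is then positive, so $e^{-\mu_j}\le2\psi(\mu_j)$ there. Hence $e^{-h_j(w_{i,t})}\le2s_r\le e^{s_r}$. By part (1), $h_j(w^{(r)})\ge-s_r-\lambda s_r\ge-2\lambda s_r$. $\blacksquare$

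## Appendix B. Proof of Lemma 10

Let $G(w)=\sum_jc_j\psi(\mu_j(w))$. We always have $G\le\Phi$ and $\gamma G\le\|\nabla\Phi\|\le G$. Also $\lambda\theta\le1/48$, and $\log\psi$ is $1$-Lipschitz.

If $G(w)\le3\theta$, then $\psi(\mu_j(w))\le3\lambda\theta<1/2$ for all $j$. So all margins are positive, and $\Phi(w)\le2G(w)$. By Lemma 9(1), $G(w^{(\tau)})\le e^{\lambda\theta}s_\tau\le3\theta/2$. Therefore $\Phi(w^{(\tau)})\le3\theta$.

Now suppose that $w=w^{(r)}$ satisfies $\Phi(w)\le3\theta$, and write $G=G(w)$. While a device stays within distance $1/8$ of $w$, each $\psi(\mu_j)$ is at most twice its value at $w$. Induction on $t$ gives $\|w_{i,t}-w\|\le2\lambda G\le1/8$, and hence $s_r\le2G$.

For $\|w'-w\|\le1/8$, Assumption 1 gives

$$\|\psi(\mu_j(w'))\nabla\mu_j(w')-\psi(\mu_j(w))\nabla\mu_j(w)\|\le(2+\beta)\,\psi(\mu_j(w))\,\|w'-w\|.$$

Applying this to the local iterates yields $\|d_r+\nabla\Phi(w)\|\le2\lambda(2+\beta)G^2$. Applying it along the segment from $w$ to $w+d_r$ yields

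$$\begin{aligned}\Phi(w+d_r)&\le\Phi(w)+\langle\nabla\Phi(w),d_r\rangle+\tfrac12(2+\beta)G\|d_r\|^2\\&\le\Phi(w)-\gamma^2G^2+4\lambda(2+\beta)G^3\\&\le\Phi(w)-\tfrac12\gamma^2G^2\le\Phi(w)-\tfrac18\gamma^2\Phi(w)^2.\end{aligned}$$

In particular $\Phi(w^{(r+1)})\le3\theta$, and induction on $r$ completes the proof. $\blacksquare$

## Appendix C. Proof of Lemma 11

Consider one round. Let $x=w^{(r)}-w^{(0)}$, and let $\xi_i$ be the displacement of device $i$. Jensen's inequality gives $\eta_g\sum_i\frac{n_i}n\|\xi_i\|^2\ge\|d_r\|^2/\eta_g$. Therefore

$$\|x+d_r\|^2-\|x\|^2\le\eta_g\sum_i\frac{n_i}n\big(\|x+\xi_i\|^2-\|x\|^2\big)+\Big(1-\frac1{\eta_g}\Big)\|d_r\|^2.$$

Expand the sum along the local steps, each of which has length at most $\eta_l$. Using also $\|d_r\|^2\le\bar\eta T_{\rm avg}s_r$, we obtain

$$\begin{aligned}\|x+d_r\|^2-\|x\|^2\le{}&2\sum_{j,t}a_{j,t}\langle\nabla\mu_j(w_{i,t}),w_{i,t}-w^{(0)}\rangle\\&+\big(\eta_l+(1-1/\eta_g)_+\bar\eta T_{\rm avg}\big)s_r.\end{aligned}\tag{11}$$

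Inequality (11) and parts (1) and (2) of Lemma 9 also hold for a *truncated* round, in which device $i$ stops after $\min\{t,T_i\}$ steps. Increasing $t$ by one adds mass at most $\bar\eta\le E$.

Among the $b_*+1$ smallest scales that are at least $4\lambda E/\gamma^2$, choose a scale $\sigma$ that is regular at $w^{(0)}$. Then $Y=\sigma/\lambda$ satisfies $4E/\gamma^2\le Y\le X$.

Suppose that the rounds before $\tau$ have total mass above $Y$. Since $E\le Y/4$, we can stop the run, truncating its last round, at a total mass $P\in(3Y/4,Y]$. Let $\bar w$ be the resulting server iterate. This run has at most $P/\theta+1\le2P/\theta$ rounds. All its local iterates lie within $\lambda P\le\sigma$ of $w^{(0)}$.

Sum (11) over the run. Apply (4) with $v=w^{(0)}$, together with Lemma 9(2) and $-h_j(w^{(0)})\le\Lambda$. This gives

$$\gamma^2P^2\le\langle\bar w-w^{(0)},w_\star\rangle^2\le\|\bar w-w^{(0)}\|^2\le(E+2\delta\sigma)P.$$

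Hence $P\le Y/4+Y/32$, a contradiction. So the total mass before $\tau$ is at most $X$. Every such round has mass above $\theta$, and thus $\tau$ is finite. $\blacksquare$

## Appendix D. Proof of Proposition 4

**(a)** The gradient of $\mu_j$ is a convex combination of the $z_{jk}$, which have norm at most $1$. The Hessian is minus their covariance under the same weights. All claims follow.

**(b)** We have $\nabla_{w_k}\mu_j=y_jo_k\phi'(\zeta\langle w_k,x_j\rangle)x_j/\sqrt M$. So $\nabla\mu_j$ has norm at most $1$ and is $(\beta\zeta/\sqrt M)$-Lipschitz. If $v_\star$ is a unit separator of the data, then $w_\star=(o_kv_\star/\sqrt M)_{k\in[M]}$ verifies Assumption 2.

For Assumption 3, we may assume $V>0$. Fix $j$ and $v$, and put $\chi(z)=\phi(\zeta z)/\zeta$. Let $\nu_k$ be the total variation measure of $y\mapsto\chi'(\langle v_k,x_j\rangle+y)$. It has mass $V$. For $\|w-v\|\le\sigma$, let $t_k=\langle w_k-v_k,x_j\rangle$, so that $\sum_kt_k^2\le\sigma^2$.

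Use the identity $\chi(z)-\chi(z')-\chi'(z)(z-z')=\int_{z'}^z(\chi'(u)-\chi'(z))\,du$ for each neuron. By Fubini's theorem, the left side of (1) is at most

$$\frac1{\sqrt M}\sum_k\int_{|y|\le|t_k|}|y|\,d\nu_k(y).$$

This step remains valid when $\chi'$ has jumps, as it does for leaky ReLU.

Let $\rho_\sigma=2V\sigma/(\delta\sqrt M)$. The neurons with $|t_k|>\rho_\sigma$ contribute at most $V\sum_kt_k^2/(\rho_\sigma\sqrt M)\le\delta\sigma/2$. The others contribute at most $\sigma R(\sigma)$, where

$$R(\sigma)=\frac1{\sqrt M}\sum_k\int_{|y|\le\rho_\sigma}\frac{|y|}\sigma\,d\nu_k(y)$$

does not depend on $w$. For fixed $y$, the sum of $|y|/\sigma$ over the scales with $|y|\le\rho_\sigma$ is geometric and is at most $4V/(\delta\sqrt M)$. Hence $\sum_\sigma R(\sigma)\le4V^2/\delta$. So at most $8V^2/\delta^2$ scales have $R(\sigma)>\delta/2$, and (1) holds at all other scales.

**(c)** Let $\mu$ be $\mu_j$ or $-\mu_j$. Let $S_v$ be the set of $\rho>0$ for which some unit vector $u$ satisfies

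$$\langle\nabla\mu(v+\rho u),u\rangle-\frac{\mu(v+\rho u)-\mu(v)}\rho>\delta.$$

We use definable choice, the $C^1$ monotonicity theorem and uniform finiteness [17, Chapters 3, 6, 7]. They provide a definable witness $u(v,\rho)$ and an integer $N_0$, independent of $v$, with the following property. The set $S_v$ is a union of at most $N_0$ points and open intervals, and on each interval every coordinate of $u(v,\cdot)$ is $C^1$ and monotone.

On such an interval, the function $Q(\rho)=(\mu(v+\rho u(v,\rho))-\mu(v))/\rho$ takes values in $[-1,1]$. It satisfies

$$Q'(\rho)=\frac{\langle\nabla\mu,u\rangle-Q}{\rho}+\langle\nabla\mu,\partial_\rho u\rangle\ge\frac\delta\rho-\|\partial_\rho u\|.$$

Monotonicity of the coordinates gives $\int\|\partial_\rho u\|\,d\rho\le2D$. So each interval has logarithmic length at most $(2+2D)/\delta$.

Suppose that (1) fails at scale $\sigma$ for some $w$, and let $\rho=\|w-v\|$. The left side of (1) is at most $2\rho$, so $\rho\in(\delta\sigma/2,\sigma]$. Moreover, $\rho\in S_v$ for one of the two choices of sign. Each point or interval of $S_v$ meets $(\delta\sigma/2,\sigma]$ for only $\mathcal O(D/\delta)$ scales. Hence (1) fails at $\mathcal O(N_0D/\delta)$ scales, uniformly in $v$. $\blacksquare$
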